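# Nearly Tight Regret Bounds for Differentially Private Online Learning of High-Dimensional Generalized Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Jain & Thakurta (2014) showed that generalized linear models can be learned privately with excess risk independent of the dimensionality $p$. Their argument needs the test point to be independent of the published noise. We study the online problem, where this can fail: *How much of dimension independence survives when new data can react to the models already published?*

Consider $T$ rounds, convex Lipschitz losses, and features and comparator in the unit $L_2$ ball. Let $\epsilon$ be constant, let $\delta\le 1/T^2$ be inverse polynomial, and require $(\epsilon,\delta)$-privacy for adaptively chosen inputs. Suppose the adversary sees all past models but not the current one. Up to logarithmic factors, we show that the optimal regret for smooth losses is $\sqrt T+\min\{p^{1/5}T^{2/5},T^{2/3}\}$ in every dimension. Without smoothness it is $\min\{p^{1/6}\sqrt T,T^{3/4}\}$, provided $p\ge CT^{3/4}$ for a constant $C$. The upper bounds come from an efficient algorithm and improve on the $p^{1/4}\sqrt T$ regret of DP-FTRL. The lower bounds hold for arbitrary nonlinear predictors.

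The exponents $2/3$ and $3/4$ are also optimal over the simplex when $p\ge 2T^2$, up to factors of $\log p$. Finally, if the adversary also sees the current model, we show that DP-FTRL is optimal up to logarithmic factors in every dimension.

## 1. Introduction

A private model with $p$ parameters typically carries noise of norm proportional to $\sqrt p$. Jain & Thakurta (2014) observed that in a *generalized linear model* (GLM) this noise enters the loss through a single inner product, whose size does not grow with $p$. They obtained dimension independent risk bounds in this way. They also gave an online algorithm over the simplex with regret logarithmic in $p$. It handles linear costs and a *weak* adaptive adversary, who sees past models but not the current one.

For nonlinear losses such as the logistic loss, the two results do not combine directly. Private online algorithms usually save privacy by reusing noise across rounds. An adaptive adversary can then align its features with that noise, and the factor $\sqrt p$ returns. Fresh noise prevents this, but every fresh release costs privacy. The same tension arises whenever a model is republished on data that its earlier versions have influenced.

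To our knowledge, the best regret bound against adaptive adversaries in high dimensions has been $\tilde O(p^{1/4}\sqrt{T/\epsilon})$, achieved by DP-FTRL (Kairouz et al., 2021). The lower bounds for GLMs came from the batch problem, and at constant $\epsilon$ they do not exceed the non-private $\sqrt T$. So it was open whether privacy is free here, as it is in the batch setting.

We show that it is not free, and we determine its cost. The table gives the optimal regret for the worst convex Lipschitz loss of each kind, up to logarithmic factors. It assumes unit $L_2$ balls, constant $\epsilon$, inverse polynomial $\delta\le 1/T^2$, and privacy for adaptive inputs (Definition 1).

| Adversary sees | Smooth losses | General Lipschitz losses |
|---|---|---|
| no models (oblivious) | $\sqrt T$ | $\sqrt T$ |
| past models (weak) | $\sqrt T+\min\{p^{1/5}T^{2/5},\,T^{2/3}\}$ | $\min\{p^{1/6}\sqrt T,\,T^{3/4}\}$, if $p\ge CT^{3/4}$ |
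| the current model too (strong) | $\min\{p^{1/4}\sqrt T,\,T\}$ | $\min\{p^{1/4}\sqrt T,\,T\}$ |

The first row and the upper bound in the last row follow from known techniques. The middle row and the lower bound in the last row are new.

**Contributions:**

1. We give an algorithm that attains the middle row in $O(p)$ time per round (Theorem 1). It periodically absorbs old data into a noisy anchor, so each example affects a limited number of fresh releases.

2. We prove matching lower bounds for the logistic loss when $p\ge\sqrt T$, and for the absolute loss when $p\ge CT^{3/4}$ (Theorem 2). They are also tight in $\epsilon$ for $T^{-1/2}\le\epsilon\le1$. The adversary mixes genuine examples with *decoys* drawn from the posterior distribution given the published models. To tell them apart, the learner must reveal new information in every round.

3. We show that the regret of DP-FTRL is optimal, up to logarithmic factors, for private online convex optimization over the unit ball (Theorem 3). This holds in every dimension against strong adversaries. It also holds against weak adversaries when $p\ge\epsilon^2T$ and the models must lie in the ball.

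4. We extend the online sampling algorithm of Jain & Thakurta (2014) from linear costs to convex Lipschitz GLM losses. For $p\ge2T^2$, its regret is optimal up to logarithmic factors (Theorem 4).

## 2. Related Works

The batch bounds of Jain & Thakurta (2014) were refined by Song et al. (2021), Bassily et al. (2021) and Arora et al. (2022). The optimal dimension independent excess risk for Lipschitz GLMs with $n$ examples is about $1/\sqrt{n\epsilon}$. If the model must lie in the ball, a dependence on $\sqrt p$ is necessary (Bassily et al., 2014). In the online setting this gives a lower bound of order $\min\{T,\sqrt T+\sqrt p/\epsilon\}$.

Private online convex optimization was studied by Jain et al. (2012), Smith & Thakurta (2013) and Kairouz et al. (2021). The last two build on tree aggregation (Dwork et al., 2010; Chan et al., 2011). Further bounds are known for oblivious adversaries (Agarwal & Singh, 2017; Asi et al., 2024). Asi et al. (2023) separated adaptive from oblivious adversaries for the experts problem, under pure privacy and under approximate privacy with small $\epsilon$. Our separation holds under approximate privacy at constant $\epsilon$.

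Our Lemma 1 combines two known ideas. The first is the fingerprinting method (Bun et al., 2014) in its score form (Cai et al., 2020), which Cai et al. (2024) used to bound Fisher information. The second is the use of a log-Sobolev inequality to bound mutual information by Fisher information (Aras et al., 2019). Adaptive attacks based on fingerprinting appear in Hardt & Ullman (2014) and Steinke & Ullman (2015). The new part of our lower bound is the decoy adversary and its analysis (Lemma 2).

## 3. Background and Problem Formulation

**Online GLMs and Regret:** In round $t=1,\dots,T$, the learner publishes a predictor $h_t$. It then receives an example $(x_t,y_t)$ and pays $\ell(h_t(x_t);y_t)$. Its regret is

$$Regret(T)=\mathbb E\Big[\sum_{t}\ell(h_t(x_t);y_t)-\min_{\theta\in\mathcal C}\sum_t\ell(\langle\theta,x_t\rangle;y_t)\Big].$$

Outside Section 6, $\mathcal C$ is the unit $L_2$ ball of $\mathbb R^p$ and $\|x_t\|_2\le1$. Our algorithms publish linear predictors $h_t=\langle\theta_t,\cdot\rangle$. The learner is *proper* if it always does so with $\theta_t\in\mathcal C$. Our lower bounds allow any measurable family of predictors indexed by a standard Borel space, provided $\mathbb E|h_t(x_t)|<\infty$.

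**Adversaries:** An *oblivious* adversary fixes the examples in advance. A *weak* adversary chooses $(x_t,y_t)$ from $h_1,\dots,h_{t-1}$ and its own coins. A *strong* adversary also sees $h_t$.

**Differential Privacy:** Distributions $P,Q$ are *$(\epsilon,\delta)$-close* if $P(E)\le e^\epsilon Q(E)+\delta$ and $Q(E)\le e^\epsilon P(E)+\delta$ for every event $E$. An *input strategy* is a sequence of maps $(x_t,y_t)=\phi_t(h_1,\dots,h_t)$.

**Definition 1** (Privacy for adaptive inputs)**.** *A learner is $(\epsilon,\delta)$-private if, for any two input strategies that differ in a single map $\phi_t$, the two distributions of $(h_1,\dots,h_T)$ are $(\epsilon,\delta)$-close.*

This is the adaptive continual release model (Jain et al., 2023; Denisov et al., 2022), with the differing round fixed in advance.

**Assumptions and notation:** Every loss $\ell(\cdot\,;y)$ is convex and $1$-Lipschitz, and $\ell'$ is a fixed subgradient. The loss is *smooth* if $\ell'$ is also $1$-Lipschitz. We assume $T\ge2$ and $0<\epsilon\le1$. In upper bounds we assume $0<\delta\le1/e$ and write

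$$\kappa=\sqrt{8\log(1/\delta)}/\epsilon .$$

Logarithms are natural, $\|\cdot\|$ is the $L_2$-norm, and $I(\cdot\,;\cdot)$ is mutual information. The notation $\tilde O$ hides powers of $\log T$ and $\log(1/\delta)$.

Say that two distributions have *cost* $\rho$ if their Rényi divergences of every order $\alpha>1$, in both directions, are at most $\alpha\rho$.

**Fact 1** (Bun & Steinke, 2016)**.** *The pair $\mathcal N(\mu,\sigma^2\mathbb I)$, $\mathcal N(\mu',\sigma^2\mathbb I)$ has cost $\|\mu-\mu'\|^2/(2\sigma^2)$. An $(\epsilon_0,0)$-close pair has cost $\epsilon_0^2/2$. Costs add over an adaptive sequence of releases. Total cost $1/\kappa^2$ implies $(\epsilon,\delta)$-closeness.*

## 4. Private Online Learning with Reduced Dependence on Dimensions

Each algorithm below keeps a hidden iterate $w_t$ and publishes $\theta_t=w_t+\xi_t$. It computes its gradient at the *published* model:

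$$g_t=\ell'_t\,x_t,\qquad \ell'_t=\ell'(\langle\theta_t,x_t\rangle;y_t).$$

Hence, given the published models, two strategies that differ only in round $t$ produce the same $g_s$ for all $s\neq t$. By convexity,

$$Regret(T)\le\mathbb E\max_{\theta\in\mathcal C}\sum_t\langle g_t,w_t-\theta\rangle+\sum_t\mathbb E[\ell'_t\langle\xi_t,x_t\rangle].\tag{1}$$

Suppose that, given $(w_t,x_t,y_t)$, the variable $\langle\xi_t,x_t\rangle$ has mean zero and variance at most $\sigma^2$. Then

$$\mathbb E[\ell'_t\langle\xi_t,x_t\rangle]\le\mathrm{err}(\sigma):=\begin{cases}\sigma&\text{for Lipschitz losses,}\\ \sigma^2&\text{for smooth losses.}\end{cases}\tag{2}$$

The first case uses $|\ell'_t|\le1$. For the second, subtract $\ell'(\langle w_t,x_t\rangle;y_t)$ from $\ell'_t$. This leaves the expectation unchanged, and the difference has magnitude at most $|\langle\xi_t,x_t\rangle|$.

### 4.1. Reused Noise

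We first record what tree aggregation gives. The algorithm and its second bound are due to Kairouz et al. (2021). The first bound applies the observation of Jain & Thakurta (2014) to it.

**Proposition 1.** *There are $(\epsilon,\delta)$-private learners with regret $O(\sqrt{\kappa T\log T})$ against oblivious adversaries and $O(p^{1/4}\sqrt{\kappa T\log T})$ against strong adversaries. The second can be taken proper.*

*Proof.* Let $D=1+\lfloor\log_2T\rfloor$. At the end of each dyadic interval of rounds, release its gradient sum plus $\mathcal N(0,2D\kappa^2\mathbb I_p)$ noise. One round changes at most $D$ sums, each by at most $2$ in norm, so the total cost is at most $1/\kappa^2$.

Let $w_t=-\eta\sum_{s<t}g_s$. Combining at most $D$ releases gives $\theta_t=w_t+\xi_t$, where $\xi_t$ is a centered spherical Gaussian with variance at most $2\eta^2D^2\kappa^2$ per coordinate. The first term of (1) is $O(1/\eta+\eta T)$. Each summand of the second is $O(\eta D\kappa)$ for an oblivious adversary. For any adversary it is at most $\mathbb E\|\xi_t\|=O(\eta D\kappa\sqrt p)$. Optimizing $\eta$ gives both bounds.

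For a proper learner, project $\theta_t$ onto $\mathcal C$. The result is within $\|\xi_t\|$ of the projection of $w_t$, and those projections also have linear regret $O(1/\eta+\eta T)$ (Shalev-Shwartz, 2011). □

### 4.2. Fresh Noise with Noisy Anchors

Our algorithm divides the rounds into epochs of length $L$. Set $w_1=0$, $\sigma=2\eta\kappa\sqrt L$ and $\tau=2\eta\kappa$. In round $t$:

$$\textbf{Publish: }\ \theta_t=w_t+\xi_t,\qquad\qquad\textbf{Update: }\ w_{t+1}=w_t-\eta g_t+\zeta_t.\tag{3}$$

Here $\xi_t\sim\mathcal N(0,\sigma^2\mathbb I_p)$ is fresh in every round. If $t<T$ is a multiple of $L$, then $\zeta_t\sim\mathcal N(0,\tau^2\mathbb I_p)$ is also fresh; otherwise $\zeta_t=0$. We call the first iterate of an epoch its *anchor*. The anchor update resembles a step of noisy minibatch gradient descent (Song et al., 2013).

**Theorem 1.** *Algorithm (3) is $(\epsilon,\delta)$-private. With suitable $\eta$ and $L$, its regret against every weak adversary is*

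$$O\Big(\min\big\{\kappa^{1/2}T^{3/4},\ \kappa^{2/3}p^{1/6}\sqrt T\big\}\Big)$$

*for Lipschitz losses, and*

$$O\Big(\sqrt T+\min\big\{(\kappa T)^{2/3},\ \kappa^{4/5}p^{1/5}T^{2/5}\big\}\Big)$$

*for smooth losses.*

**Proof Idea:** The adversary cannot anticipate $\xi_t$, so its effect does not depend on $p$, but it must grow with $L$. The adversary can learn $\zeta_t$, so its effect does depend on $p$, but it is paid only once per epoch. The choice of $L$ balances the two.

*Proof of Theorem 1.* For privacy, regard the anchors as released too. Given the earlier releases, changing one round affects only the remaining models of its epoch and the next anchor. Each mean moves by at most $2\eta$. The total cost is therefore at most $2\eta^2L/\sigma^2+2\eta^2/\tau^2=1/\kappa^2$.

For the regret, let $K=\lceil T/L\rceil-1\le T/L$ be the number of nonzero $\zeta_t$. Expanding $\|w_{t+1}-\theta\|^2$ and summing gives, for all $\theta\in\mathcal C$ simultaneously,

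$$2\eta\sum_t\langle g_t,w_t-\theta\rangle\le1+\eta^2T+2\sum_t\langle\zeta_t,w_t-\eta g_t\rangle+2\Big\|\sum_t\zeta_t\Big\|+\sum_t\|\zeta_t\|^2 .$$

The third term has mean zero. The fourth is at most $1+\|\sum_t\zeta_t\|^2$, whose mean is $1+Kp\tau^2$. The last has mean $Kp\tau^2$. For a weak adversary, $\xi_t$ is independent of $(w_t,x_t,y_t)$. So (1) and (2) give

$$Regret(T)\le\frac1\eta+\frac{\eta T}2+4\eta\kappa^2pK+T\cdot\mathrm{err}\big(2\eta\kappa\sqrt L\big).$$

The four bounds follow, in the order stated, from these choices. Note that $K=0$ when $L=T$.

- Lipschitz: $L=T$ and $1/\eta=\kappa^{1/2}T^{3/4}$.
- Lipschitz: $L=\lceil(\kappa p)^{2/3}\rceil$ and $1/\eta=\kappa^{2/3}p^{1/6}\sqrt T$.
- Smooth: $L=T$ and $1/\eta=(\kappa T)^{2/3}$.
- Smooth: $L=\lceil\sqrt{p/\eta}\,\rceil$ and $1/\eta=\max\{\sqrt T,(\kappa^4T^2p)^{1/5}\}$. □

## 5. Lower Bounds for Adaptive Adversaries

Define

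$$\Lambda_{\rm sm}(p)=\min\Big\{\frac{T^{2/3}}{\epsilon^{2/3}},\ \frac{p^{1/5}T^{2/5}}{\epsilon^{4/5}},\ \frac{p^{1/4}\sqrt T}{\sqrt\epsilon}\Big\},$$

$$\Lambda_{\rm lip}(p)=\min\Big\{\frac{T^{3/4}}{\sqrt\epsilon},\ \frac{p^{1/6}\sqrt T}{\epsilon^{2/3}},\ \frac{p^{1/4}\sqrt T}{\sqrt\epsilon}\Big\}.$$

Against weak adversaries, Section 4 gives regret $\tilde O(\sqrt T+\Lambda_{\rm sm}(p))$ for smooth losses and $\tilde O(\Lambda_{\rm lip}(p))$ for Lipschitz losses.

**Theorem 2** (Weak adversaries)**.** *There is a universal constant $C$ such that the following holds. Let $T^{-1/2}\le\epsilon\le1$ and $0\le\delta\le1/T^2$. Against every $(\epsilon,\delta)$-private learner, some weak adversary forces regret*

1. *$\Omega(\Lambda_{\rm sm}(p))$ for the logistic loss $\ell(s;y)=\log(1+e^{-ys})$, $y\in\{\pm1\}$, if $p\ge\sqrt T$;*
2. *$\Omega(\Lambda_{\rm lip}(p))$ for the absolute loss $\ell(s;y)=|s-y|$, $y\in[-1,1]$, if $\min\{p,T\}\ge CT^{3/4}$.*

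**Theorem 3** (Optimality of DP-FTRL)**.** *Let $1/T\le\epsilon\le1$ and $0\le\delta\le1/T^2$. Consider the linear loss $\ell(s;y)=-ys$, $y\in\{\pm1\}$. Against every $(\epsilon,\delta)$-private learner, some strong adversary forces regret*

$$\Omega\Big(\min\big\{T,\ p^{1/4}\sqrt{T/\epsilon}\big\}\Big).$$

*If the learner is proper and $p\ge\epsilon^2T$, a weak adversary suffices.*

The remaining $\sqrt T$ terms in the table are the classical lower bound: use the linear loss, a fixed unit feature and independent random labels.

Theorem 3 also shows that the improvement in Theorem 1 requires leaving the ball. At $p=T$ and constant $\epsilon$, proper learners have regret $\Omega(T^{3/4})$, while Algorithm (3) has regret $\tilde O(T^{2/3})$.

### 5.1. Information Revealed by a Private Algorithm

Fix $0<\beta\le1/2$. For $u\in[-1,1]^d$, let $P_u$ be the distribution on $\{\pm1\}^d$ with independent coordinates and mean $\beta u$.

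**Lemma 1.** *Let $u$ be uniform on $[-1,1]^d$. Given $u$, draw $z,z_1,\dots,z_L$ independently from $P_u$. Let $Y$ be the output of an $(\epsilon,\delta)$-differentially private algorithm on $(z_1,\dots,z_L)$, where $\epsilon\le1$ and $\delta d\le\epsilon^2$. Put $J=32\beta^2L^2\epsilon^2$. Then*

$$I(u;Y)\le J,\qquad \mathbb E\big\|\mathbb E[u\mid Y]\big\|^2\le\tfrac23J,\qquad I(z;Y)\le\beta^2J.$$

See Appendix A for the proof. The last bound concerns a sample $z$ that the algorithm never saw, and it does not involve $d$.

### 5.2. The Decoy Adversary

**Lemma 2.** *Fix an $(\epsilon,\delta)$-private learner and a label scale $B>0$. Let $1\le d\le p$ be an integer with $\delta d\le\epsilon^2$, and let*

$$0<R\le\frac1{200}\min\big\{T,\ d^{1/4}\sqrt{T/\epsilon}\big\},\qquad\beta^2=\max\Big\{\frac{R^2}{T^2},\ \frac{32000\,\epsilon^2R^4}{T^2d}\Big\}.$$

*There are a random $\theta^*\in\mathcal C$ and a weak adversary with labels $y_t=Bb_t$, where the $b_t$ are uniform signs, such that:*

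- *(a) $\sum_t\mathbb E[b_t\langle\theta^*,x_t\rangle]\ge R/30$;*
- *(b) $\sum_t\mathbb E\langle\theta^*,x_t\rangle^2\le4R^2/T+4T/d$;*
- *(c) $\sum_tI(b_t;h_t(x_t))\le16\beta^2\epsilon^2R^2$;*
- *(d) if the learner is proper, $\sum_t\mathbb E[b_th_t(x_t)]\le(\epsilon R/80)\sqrt{T/d}$.*

*There is also a strong adversary that satisfies (a) and (b) and makes $b_t$ independent of $h_t(x_t)$ for every $t$.*

**Proof Idea:** Each phase hides a vector $u_j$. Positive examples are drawn from $P_{u_j}$. Negative examples imitate them as well as the published models allow. The learner's advantage in a round is thus limited by the *new* information that its model carries about a fresh example, and the chain rule sums these amounts to the bound of Lemma 1. Most of $u_j$ stays hidden, so a comparator that knows $u_j$ keeps its advantage.

*Proof of Lemma 2.*

**Parameters.** The bound on $R$ gives $\beta\le1/200$ and

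$$\frac{R^2}{T\beta^2}=\min\Big\{T,\ \frac{Td}{32000\,\epsilon^2R^2}\Big\}\in[1,T].$$

Set $L=\lfloor R^2/(T\beta^2)\rfloor$, $k=\lfloor T/L\rfloor$, $a=\beta/\sqrt k$ and $J=32\beta^2L^2\epsilon^2$. Since $\lfloor s\rfloor\ge s/2$ for $s\ge1$,

$$\frac T2\le kL\le T,\qquad\frac{R^2}{2T^2}\le a^2\le\frac{2R^2}{T^2},\qquad J\le\frac{32\epsilon^2R^4}{T^2\beta^2}\le\frac d{1000}.\tag{4}$$

**Construction.** The adversary uses the first $d$ coordinates. It draws $u_1,\dots,u_k$ independently and uniformly from $[-1,1]^d$, and plays $k$ phases of $L$ rounds. Within phase $j$, write

$$G_t=(u_1,\dots,u_{j-1},h_1,\dots,h_t),\qquad m_t=\mathbb E[u_j\mid G_t].$$

In round $t$ of phase $j$, it does the following with fresh coins.

1. Draw a genuine sample $z_t\sim P_{u_j}$.
2. Draw $u'_t$ from the conditional law of $u_j$ given $G_{t-1}$. Then draw a decoy $z'_t\sim P_{u'_t}$.
3. Draw a uniform sign $b_t$. Play $x_t=z_t/\sqrt d$ if $b_t=1$, and $x_t=z'_t/\sqrt d$ otherwise.

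The strong adversary uses $G_t$ in step 2. In both cases the conditional law is determined by the learner and the rules for earlier rounds, so the definition is not circular.

After round $kL$, the adversary plays $x_t=0$ with fresh signs. These rounds contribute zero to all four sums.

**Applying privacy.** Fix a phase $j$ and let $t_j$ be its last round. Condition on the earlier phases' vectors and genuine samples, on all signs, and on the coins used in step 2. These are independent of $u_j$ and of the genuine samples of phase $j$.

Each decoy is now a fixed function of the published models. Changing one genuine sample of phase $j$ therefore changes only one map of the input strategy. By Definition 1 and averaging over the conditioning, $G_{t_j}$ is an $(\epsilon,\delta)$-differentially private function of these $L$ samples.

Let $z\sim P_{u_j}$ be an extra sample that is never played. Lemma 1 and Jensen's inequality give

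$$I(z;G_{t_j})\le\beta^2J,\qquad\mathbb E\|m_t\|^2\le\tfrac23J\quad\text{for }t\le t_j.\tag{5}$$

**Proof of (c).** Let $Q_+$ and $Q_-$ be the laws of $(G_t,z_t)$ and $(G_t,z'_t)$. The model $h_t$ is chosen before $z_t$ is used, so $Q_+$ is also the law of $(G_t,z)$.

Under $Q_-$, the sample has the conditional law of $z$ given $G_{t-1}$, and it is conditionally independent of $h_t$. Hence

$$\mathrm{KL}(Q_+\|Q_-)=I(z;h_t\mid G_{t-1}).$$

Mutual information is at most the average divergence from any fixed reference law. Taking $Q_-$ as the reference,

$$I(b_t;h_t(x_t))\le I(b_t;G_t,x_t)\le\tfrac12I(z;h_t\mid G_{t-1}).$$

By the chain rule and (5), the sum over one phase is at most $\beta^2J/2$. The sum over all phases is at most

$$16k\beta^4L^2\epsilon^2\le16T\beta^4L\epsilon^2\le16\beta^2\epsilon^2R^2 .$$

For the strong adversary $Q_+=Q_-$, which gives the stated independence.

**Proof of (a).** Define the comparator coordinatewise by

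$$\theta^*_i=\frac1{\sqrt d}\sin\Big(\frac1{\sqrt k}\sum_{l=1}^ku_{l,i}\Big),\qquad i\le d .$$

Then $\|\theta^*\|\le1$. Fix a round $t$ of phase $j$. Let $\theta^-$ be the same vector with $u_j$ omitted from the sum, and put $v=\theta^*-\theta^-$. We have $\|\theta^-\|\le1$ and $\|v\|\le1/\sqrt k$.

Each of $z_t$ and $z'_t$ is uniform on $\{\pm1\}^d$ and independent of $\theta^-$. For $z_t$ this is immediate. For $z'_t$, the conditioning in step 2 includes $u_1,\dots,u_{j-1}$, so $z'_t$ has the same joint law with these vectors as $z$ does. The later vectors $u_{j+1},\dots,u_k$ are independent of everything so far.

Let $A_i=k^{-1/2}\sum_{l\ne j}u_{l,i}$. Then $\mathbb E\cos A_i\ge1-\mathbb EA_i^2/2\ge5/6$. Using symmetry and $\sin s\ge5s/6$ on $[0,1]$,

$$\mathbb E\Big[u_{j,i}\sin\Big(A_i+\frac{u_{j,i}}{\sqrt k}\Big)\Big]=\mathbb E[\cos A_i]\;\mathbb E\Big[u_{j,i}\sin\frac{u_{j,i}}{\sqrt k}\Big]\ge\frac{25}{108\sqrt k}.$$

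Hence $\mathbb E\langle\theta^*,z_t\rangle/\sqrt d\ge25a/108$.

For the decoy, let $m$ be $m_{t-1}$ for the weak adversary and $m_t$ for the strong one. Given all the $u_l$ and the history used in step 2, the decoy has mean $\beta m$. Since $\mathbb E\langle\theta^-,z'_t\rangle=0$, equations (4) and (5) give

$$\frac{\mathbb E\langle\theta^*,z'_t\rangle}{\sqrt d}=\frac{\beta\,\mathbb E\langle v,m\rangle}{\sqrt d}\le a\sqrt{\frac{2J}{3d}}\le0.026\,a .$$

The quantity $\mathbb E[b_t\langle\theta^*,x_t\rangle]$ is half the difference of these two expectations, so it is at least $a/10$. By (4), $kLa/10\ge R/30$.

**Proof of (b).** By the independence just shown, $\mathbb E\langle\theta^-,x_t\rangle^2\le1/d$. Now condition on all the $u_l$, on $u'_t$ and on $b_t$. The coordinates of $\sqrt d\,x_t$ are then independent signs with means in $[-\beta,\beta]$. So $\langle v,x_t\rangle$ has conditional mean of magnitude at most $a$ and conditional variance at most $1/d$. Thus

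$$\mathbb E\langle\theta^*,x_t\rangle^2\le\frac2d+2\Big(a^2+\frac1d\Big).$$

Summing over $t$ and using (4) gives (b).

**Proof of (d).** For a proper learner,

$$\mathbb E[b_t\langle\theta_t,x_t\rangle]=\frac\beta{2\sqrt d}\,\mathbb E\langle\theta_t,m_t-m_{t-1}\rangle\le\frac\beta{2\sqrt d}\,\mathbb E\|m_t-m_{t-1}\| .$$

Within a phase, $m_t$ is a martingale. By (5), its expected squared increments sum to at most $2J/3$. By Cauchy–Schwarz, the total over all phases is at most

$$\frac{k\beta}{2\sqrt d}\sqrt{\frac{2LJ}3}\le2.31\,\beta^2\epsilon T\sqrt{\frac Ld}\le2.31\,\beta\epsilon R\sqrt{\frac Td}.$$

Since $\beta\le1/200$, this proves (d). □

### 5.3. From Information to Regret

In both proofs we take $d=\min\{p,\lfloor\epsilon^2T^2\rfloor\}$. Then $\delta d\le\epsilon^2$ and $d\ge\min\{p,\epsilon^2T^2/2\}$.

*Proof of Theorem 2.* Since $\epsilon\ge T^{-1/2}$, we have $d\ge\min\{p,T\}$, and the first term in each of $\Lambda_{\rm sm}$ and $\Lambda_{\rm lip}$ is at most $T$.

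In dimension $\epsilon^2T^2$, the third term of each rate equals $T$, and the second is a weighted geometric mean of $T$ and the first. So the first term is already the minimum in that dimension. It follows that replacing $p$ by $d$ loses at most a factor of $2$.

Let $\Lambda$ be the relevant rate in dimension $d$. Apply Lemma 2 with $R=c\Lambda$, for a small constant $c\le1/240$. Write $V$ and $\mathcal I$ for the sums in (b) and (c). With $C_0=512000$,

$$\mathcal I\le C_0c^4\max\Big\{\frac{\epsilon^2\Lambda^4}{T^2},\ \frac{\epsilon^4\Lambda^6}{T^2d}\Big\}.\tag{6}$$

**Logistic loss.** Take $B=1$. Since $d\ge\sqrt T$, we have $\sqrt T\le\Lambda\le T$, and hence $V\le8\Lambda$. The definition of $\Lambda_{\rm sm}$ and (6) give $\mathcal I\le C_0c^4\Lambda$.

The logistic loss is a cross-entropy. So the learner's expected loss in round $t$ is at least the conditional entropy of $b_t$ given $h_t(x_t)$. Its total expected loss is therefore at least $T\log2-\mathcal I$.

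For the comparator, use $\log(1+e^{-s})\le\log2-s/2+s^2/8$. With $\lambda=c/120$, the vector $\lambda\theta^*$ has total expected loss at most

$$T\log2-\frac{\lambda R}{60}+\frac{\lambda^2V}8\le T\log2-\Big(\frac c{120}\Big)^2\Lambda .$$

The regret is at least $\big((c/120)^2-C_0c^4\big)\Lambda$, which is $\Omega(\Lambda)$ for small enough $c$.

**Absolute loss.** Take $B=240R/T\le1$ and $C=1/c^2$. Since $d\ge CT^{3/4}$, we have $\Lambda\ge T^{5/8}$ and $T/d\le R^2/T$. Hence $V\le8R^2/T$. The definition of $\Lambda_{\rm lip}$ and (6) give $\mathcal I\le C_0c^4T$.

Let $\bar s$ denote $s$ clipped to $[-B,B]$. For a sign $b$, we have $|s-Bb|\ge B-b\bar s$. By Pinsker's inequality,

$$\mathbb E\big|\mathbb E[b_t\mid h_t(x_t)]\big|\le\sqrt{2I(b_t;h_t(x_t))}.$$

So the learner's total expected loss is at least $BT-B\sqrt{2T\mathcal I}$.

For the comparator, the AM–GM inequality gives $|s-Bb|\le B-bs+s^2/(2B)$. Hence $\theta^*$ has total expected loss at most

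$$BT-\frac R{30}+\frac V{2B}\le BT-\frac R{60}.$$

The regret is at least $R/60-240\sqrt{2C_0}\,c^2R$, which is at least $R/120$ for small enough $c$. □

*Proof of Theorem 3.* Apply Lemma 2 with $B=1$ and the largest permitted $R$. By the choice of $d$, we have $R=\Omega(\min\{T,p^{1/4}\sqrt{T/\epsilon}\})$. By (a),

$$Regret(T)\ge\frac R{30}-\sum_t\mathbb E[b_th_t(x_t)].$$

For the strong adversary the sum is zero. If the learner is proper and $p\ge\epsilon^2T$, then $d\ge\epsilon^2T/2$. For the weak adversary, (d) then bounds the sum by $\sqrt2R/80$, and the regret is at least $R/100$. □

## 6. Private Online GLMs Over the Simplex

Now let $\mathcal C$ be the probability simplex in $\mathbb R^p$, with $p\ge2$, and let $\|x_t\|_\infty\le1$. In round $t$, set

$$w_{t,i}\propto\exp\Big(-\eta\sum_{s<t}g_{s,i}\Big),\qquad\theta_t=\frac1N\sum_{r=1}^Ne_{i_r},\tag{7}$$

where $i_1,\dots,i_N$ are fresh independent draws from $w_t$.

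For linear costs and $N=1$, this is the algorithm of Jain & Thakurta (2014). Averages of sampled vertices are also used in private mirror descent (González et al., 2024) and in projection-free online learning (Hazan & Minasyan, 2020). The upper bound below is a direct extension of these ideas. The new point is that it is nearly optimal.

**Theorem 4.** *With suitable $N$ and $\eta$, Algorithm (7) is $(\epsilon,\delta)$-private. Against weak adversaries, its regret is $O(T^{3/4}\sqrt{\kappa\log p})$ for Lipschitz losses and $O((\kappa T\log p)^{2/3})$ for smooth losses.*

*Conversely, let $T$ be sufficiently large, $p\ge2T^2$, $T^{-1/2}\le\epsilon\le1$ and $\delta\le1/T^2$. Against every $(\epsilon,\delta)$-private learner, proper or not, weak adversaries force regret $\Omega(T^{3/4}/\sqrt\epsilon)$ for the absolute loss and $\Omega((T/\epsilon)^{2/3})$ for the logistic loss.*

*Proof.* Changing one gradient multiplies every probability $w_{t,i}$ by a factor in $[e^{-4\eta},e^{4\eta}]$. Each of the $NT$ draws therefore has cost at most $8\eta^2$. Taking $\eta=1/(\kappa\sqrt{8NT})$ gives privacy.

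The first term of (1) is at most $(\log p)/\eta+\eta T/2$, by the standard bound for exponential weights. Equation (2) applies with $\sigma^2=1/N$. Writing $A=\kappa\sqrt T\log p$, we get

$$Regret(T)=O\big(A\sqrt N+T\cdot\mathrm{err}(1/\sqrt N)\big).$$

If $A\le T$, take $N=\lceil T/A\rceil$ for Lipschitz losses and $N=\lceil(T/A)^{2/3}\rceil$ for smooth losses. If $A>T$, the claimed bounds follow from the trivial bound $2T$.

For the converse, let $d=\lfloor\epsilon^2T^2\rfloor\le p/2$. Map $x\in\mathbb R^d$ to $\sqrt d\,(x,-x,0,\dots,0)\in\mathbb R^p$, and clip each coordinate to $[-1,1]$. Composing the simplex learner with this map gives a private learner on the unit ball of $\mathbb R^d$.

The features of Lemma 2 are never clipped. Also, $\theta^*/\sqrt d$ has $L_1$-norm at most $1$, so it is the difference of the first two blocks of some point of the simplex. That point makes the same predictions as $\theta^*$, and the same argument applies to $\lambda\theta^*$. The proof of Theorem 2 in dimension $d$ now gives both bounds. □

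## 7. Discussion

At constant $\epsilon$, the best dimension independent regret depends on what the adversary sees. Up to logarithmic factors, it is $\sqrt T$ if the adversary sees nothing. If the adversary sees past models, it is $T^{2/3}$ for smooth losses and $T^{3/4}$ for Lipschitz losses. If it also sees the current model, the regret is linear.

Our bounds for weak adversaries leave gaps in lower dimensions. For nonsmooth losses, we do not determine the optimal regret when $p\ll T^{3/4}$. For smooth losses with $p\ll\sqrt T$, we determine it only at constant $\epsilon$. We also do not determine the dependence on $p$ when $\epsilon<T^{-1/2}$, and we have not optimized logarithmic factors.

The lower bounds use two features of the model: the whole predictor is published, and privacy holds for adaptive inputs. They do not cover a service that answers prediction queries while keeping its model secret.

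## A. Proof of Lemma 1

We use two classical inequalities.

**Fact 2** (Log-Sobolev inequality)**.** *Let $u$ be uniform on $[-1,1]^d$, and let $f>0$ be smooth with $\mathbb Ef(u)=1$. Then $\mathbb E[f\log f]\le\frac12\mathbb E[\|\nabla f\|^2/f]$.*

Gross (1975) proved this for the standard Gaussian measure. It transfers to the cube because the uniform measure is the image of the Gaussian under the $1$-Lipschitz coordinatewise map $s\mapsto2\Phi(s)-1$, where $\Phi$ is the normal distribution function.

**Fact 3** (Strong data processing; Ahlswede & Gács, 1976)**.** *Let $r$ be uniform on $\{\pm1\}^d$ and jointly distributed with $Y$. Obtain $z$ by multiplying the coordinates of $r$ by independent signs of mean $\beta$, independent of $(r,Y)$. Then $I(z;Y)\le\beta^2I(r;Y)$.*

**From mutual information to Fisher information.** Let $f(y\mid u)$ be the density of $Y$ given $u$, with respect to the marginal law of $Y$. There are finitely many data sets, and each has positive probability under every $u$. So for almost every $y$, the function $f(y\mid\cdot)$ is a positive polynomial on the cube with mean $1$. Applying Fact 2 and integrating over $y$ gives

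$$I(u;Y)\le\tfrac12\,\mathbb EF(u),\qquad F(u)=\mathbb E\big[\|\nabla_u\log f(Y\mid u)\|^2\ \big|\ u\big].$$

**Bounding the Fisher information.** Fix $u$ and write $F=F(u)$. The score $\psi(z)=\nabla_u\log P_u(z)$ has coordinates $\beta z_i/(1+\beta u_iz_i)$. Under $P_u$ they are independent, centered and bounded by $2\beta$ in magnitude.

Let $S(Y)=\nabla_u\log f(Y\mid u)$. Differentiating the finite sum that defines $f$ gives $S(Y)=\mathbb E[\sum_t\psi(z_t)\mid Y]$. In particular $F$ is finite, and

$$F=\sum_{t=1}^L\mathbb E\langle S(Y),\psi(z_t)\rangle .$$

Fix $t$. Let $P$ be the law of $(Y,z_t)$ and let $Q$ be the product of its marginals. The law $Q$ arises by running the algorithm with $z_t$ replaced by an independent copy. Hence $P$ and $Q$ are $(\epsilon,\delta)$-close. As measures,

$$|P-Q|\le(e^\epsilon-1)Q+\nu_1+\nu_2,$$

where $\nu_1=(P-e^\epsilon Q)_+\le P$ and $\nu_2=(Q-e^\epsilon P)_+\le Q$ each have mass at most $\delta$.

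Under $Q$, the variable $\langle S,\psi\rangle$ has mean zero and second moment at most $4\beta^2F$. Also $\|\psi\|\le2\beta\sqrt d$, and Cauchy–Schwarz gives $\int\|S\|\,d\nu_i\le\sqrt{\delta F}$ for $i=1,2$. Therefore

$$\mathbb E_P\langle S,\psi\rangle\le2\beta(e^\epsilon-1)\sqrt F+4\beta\sqrt{\delta dF}\le8\beta\epsilon\sqrt F,$$

using $e^\epsilon-1\le2\epsilon$ and $\delta d\le\epsilon^2$. Summing over $t$ gives $F\le64\beta^2L^2\epsilon^2$. Hence $I(u;Y)\le J$.

**The posterior mean.** For every $\lambda\in\mathbb R^d$, we have $\log\mathbb Ee^{\langle\lambda,u\rangle}\le\|\lambda\|^2/6$. Let $m=\mathbb E[u\mid Y]$. By the Donsker–Varadhan inequality, the divergence of the posterior from the prior is at least

$$\sup_\lambda\Big(\langle\lambda,m\rangle-\frac{\|\lambda\|^2}6\Big)=\frac32\|m\|^2 .$$

Taking expectations gives $\mathbb E\|m\|^2\le\frac23J$.

**The unseen sample.** Generate $z$ in two steps. First draw $r\in\{\pm1\}^d$ with independent coordinates and mean $u$. Then multiply its coordinates by independent signs of mean $\beta$. The vector $r$ is marginally uniform, and $Y\to u\to r\to z$ is a Markov chain. By Fact 3 and data processing,

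$$I(z;Y)\le\beta^2I(r;Y)\le\beta^2I(u;Y)\le\beta^2J.\qquad\square$$
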